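# Unavoidable d-separators and optimal testing of causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs are tested through conditional independences, preferably with small conditioning sets. We determine exactly which conditioning sets are needed to detect every violation of the Markov property, without assuming Gaussianity, composition or faithfulness. The minimal separator that the linear-time algorithm of van der Zander and Liśkiewicz returns for a node and a nonadjacent ancestor turns out to be *unavoidable*: every complete set of tests has a test that conditions on all of it, even if much smaller separators exist. In a directed acyclic graph (DAG), the only other requirement is that every antichain can be split. This gives a min–max formula for the necessary size of conditioning sets, and a polynomial-time algorithm attaining it with at most one test per missing edge. The conditional mutual informations of these tests sum to an upper bound on the Kullback–Leibler divergence from the model. We also solve the problem for positive distributions and extend both criteria to graphs with latent confounders, where computing the optimum is NP-hard.

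## 1 INTRODUCTION

A causal graph makes predictions about observational data: whenever $Z$ d-separates $X$ and $Y$, the variables $X$ and $Y$ should be independent given $Z$. There can be exponentially many such predictions, so one checks a *basis*, i.e., a subset that implies all the others. The conditioning sets largely determine how usable a basis is. With discrete data, for instance, each additional conditioning variable multiplies the number of strata into which the sample is divided.

### 1.1 Separators in model testing

The classical basis of a DAG states that each node is independent of its other predecessors given its parents [9]. Richardson [12] extended it to graphs with latent confounders, and Jeong et al. [4] list the resulting tests with polynomial delay. These bases are valid for all distributions, but they condition on entire parent sets or Markov blankets.

For partial correlations, Pearl and Meshkat [11] showed that one can instead test nonadjacent pairs given certain smaller separators. This is an important application of algorithms for minimal separators [15, 16, 17], and the savings can be large [17]. Pairwise bases are also known for mixed graphs [5, 13]. However, these results use the composition property, by which $X$ is independent of $Y\cup Y'$ as soon as it is independent of $Y$ and of $Y'$. General distributions do not have this property.

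Small conditioning sets have also been studied in structure learning [7, 18]. For undirected graphs, Korhonen et al. [8] showed that the required size is the largest minimum separator of a pair of nodes. That line of work assumes that the data are faithful to some graph, an assumption we do not make.

### 1.2 Our contribution

Two nodes can have exponentially many minimal separators. The linear-time algorithm FINDMINSEP of van der Zander and Liśkiewicz [16] returns the one nearest to its first argument, which can be far larger than a minimum one. This looks like the price of a fast algorithm. We ask whether it is:

> Can a complete test of a causal model avoid conditioning on these separators? More generally, which conditioning sets does it need?

For a node and a nonadjacent ancestor, the answer to the first question is no. We answer the second by a necessary and sufficient graphical criterion, which applies to every family of permitted conditioning sets that is closed under subsets (Theorem 4.7). A second criterion covers positive distributions. Both allow latent confounders.

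For DAGs we construct in polynomial time a basis whose largest conditioning set is as small as possible among *all* bases (Proposition 5.1). The optimum can be 1 when the parental basis conditions on $(n-1)/2$ of the $n$ nodes. It can also be $(n-1)/2$ when every nonadjacent pair has a separator of size at most 3. To our knowledge, the optimum has not been determined before for general or for positive distributions.

Section 2 fixes the notation. Section 3 presents the result for DAGs with examples, and Section 4 proves the general criteria. Section 5 gives the algorithm and the hardness result. Section 6 contains applications, and Section 7 discusses limitations.

## 2 PRELIMINARIES

We consider graphs $\mathcal G=(V,E)$ with $n$ nodes, $m$ edges of the forms $\to$ and $\leftrightarrow$, and no directed cycle. They include DAGs and maximal ancestral graphs (MAGs) without undirected edges. *Separation* means d-separation or m-separation. Our results depend only on the separations of a graph, so those for DAGs apply to CPDAGs and restricted chain graphs through any consistent DAG extension.

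We write $Pa(X)$ for the parents and $An(X)\supseteq X$ for the ancestors of $X$. A nonempty set $A$ is *ancestral* if $An(A)=A$. Its *sinks* are its nodes without a child in $A$, and its *districts* are the connected components of the bidirected part of the induced subgraph $\mathcal G_A$. An *antichain* is a set in which no node is an ancestor of another.

The *augmented graph* $M_A$ is the undirected graph on $A$ obtained by making $D\cup Pa(D)$ a clique for each district $D$. For DAGs it is the moral graph. If $A\subseteq B$ are ancestral, then $M_A$ is a subgraph of $M_B$. A set $Z\subseteq A$ *disconnects* two nodes or sets outside $Z$ if it meets every path of $M_A$ between them. We write $N(U)$ for the nodes outside $U$ with a neighbor in $U$, taken in $M_A$.

**Fact 2.1** ([9, 12]). *For disjoint $X,Y,Z$, the set $Z$ separates $X$ and $Y$ iff it disconnects them in $M_{An(X\cup Y\cup Z)}$.*

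A *test* is a triple $(X,Y\mid Z)$ of disjoint sets, with $X,Y\ne\emptyset$, such that $Z$ separates $X$ and $Y$. A *cut* of an ancestral set $A$ is a test with $X\cup Y\cup Z=A$. Equivalently, it is a partition of $A$ with no edge of $M_A$ between $X$ and $Y$. A distribution *passes* a test if $X\perp Y\mid Z$, and it is *Markov* if it passes all tests.

For a sink $y$ of $A$ with district $D$, let $K_A(y)=D\cup Pa(D)$. In a DAG this is $\{y\}\cup Pa(y)$.

**Fact 2.2** ([9, 12]). *A distribution is Markov iff*
$$y\perp A\setminus K_A(y)\mid K_A(y)\setminus\{y\}\tag{1}$$
*for every ancestral set $A$ and every sink $y$ of $A$. In a DAG it suffices to take, for each $y$, the set $A$ consisting of $y$ and its predecessors in a fixed topological order.*

We use the standard rules of symmetry, decomposition, weak union and contraction. *Positive* distributions, i.e., those with a strictly positive density with respect to a product measure, also satisfy intersection.

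A set of tests is a *basis* if every distribution passing it is Markov, and a *positive basis* if every positive distribution passing it is Markov. A *budget* is a nonempty family $\mathcal Z$ of subsets of $V$ that is closed under subsets. A *$\mathcal Z$-test* is a test whose conditioning set is in $\mathcal Z$.

Given costs $w:V\to[0,\infty)$, the cost of $(X,Y\mid Z)$ is $w(Z)=\sum_{z\in Z}w(z)$. The *order* $\operatorname{ord}(\mathcal G)$ is the least $c\geq 0$ such that the tests of cost at most $c$ form a basis. We define $\operatorname{ord}^+(\mathcal G)$ likewise for positive bases. Unit costs count conditioning variables. If $w(v)$ is the logarithm of the number of values of $v$, the cost measures the number of strata. Maxima over empty sets are 0.

## 3 OPTIMAL CONDITIONING SETS IN DAGS

We first describe the result for DAGs. It is a special case of Theorem 4.7.

Let $x$ be a proper ancestor of $y$ that is not a parent of $y$. Let $U$ be the component containing $x$ after deleting $\{y\}\cup Pa(y)$ from $M_{An(y)}$. We call
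$$S(y,x)=N(U)\subseteq Pa(y)$$
the *nearest minimal separator* of $(y,x)$. It is the output of FINDMINSEP$(\mathcal G,y,x,\emptyset,V\setminus\{x,y\})$ in [16]: the first search of that algorithm finds $Pa(y)$, and the second keeps the parents reached from $x$.

A set $Z\subseteq An(T)\setminus T$ *splits* an antichain $T$ if it separates the two parts of some partition of $T$ into two nonempty sets. Equivalently, $T$ meets at least two components of $M_{An(T)}-Z$.

The criterion for DAGs says that the $\mathcal Z$-tests form a basis iff

- every antichain with at least two nodes is split by a member of $\mathcal Z$, and
- every nearest minimal separator belongs to $\mathcal Z$.

For a positive basis, the second condition weakens to the requirement that *some* separator of each such pair $(y,x)$ belongs to $\mathcal Z$. With $(y,x)$ ranging over these pairs and $T$ over antichains with at least two nodes, put
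$$\sigma=\max_T\ \min_{Z\text{ splits }T}w(Z),\qquad \nu=\max_{(y,x)}w(S(y,x)),\qquad \kappa=\max_{(y,x)}\ \min_{Z\text{ separates }x,y}w(Z).$$
Applying the criteria to the budgets $\{Z:w(Z)\le c\}$ gives the following formulas.

**Theorem 3.1.** *Every DAG satisfies $\operatorname{ord}(\mathcal G)=\max(\sigma,\nu)$ and $\operatorname{ord}^+(\mathcal G)=\max(\sigma,\kappa)$.*

Three examples, with unit costs and $k\ge3$, show the role of each term.

The DAG $\mathcal G_1$ has nodes $t_1,\dots,t_k$ and a fork $t_i\leftarrow r_{ij}\to t_j$ for each $i<j$. Every nonadjacent pair is separated by at most one node, but splitting $\{t_1,\dots,t_k\}$ takes $k-1$ nodes. Tests with fewer conditioning variables cannot detect a bias in the parity of $t_1,\dots,t_k$.

The DAG $\mathcal G_2$ consists of a path $u_1\to\dots\to u_k$ and the paths $u_i\to p_i\to y$. The node $p_i$ and the path neighbors of $u_i$ separate $u_i$ from $y$, whereas $S(y,u_i)=\{p_1,\dots,p_k\}$. Let $u_1=\dots=u_k=y$ be one fair bit and let the $p_i$ be constant. This distribution is not Markov, yet it passes every test that does not condition on all the $p_i$.

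The DAG $\mathcal G_3$ is $\mathcal G_2$ without the edges $u_i\to u_{i+1}$.

| DAG | largest minimum separator of a pair | $\operatorname{ord}^+$ | $\operatorname{ord}$ | largest parent set |
|---|---|---|---|---|
| $\mathcal G_1$ | 1 | $k-1$ | $k-1$ | $k-1$ |
| $\mathcal G_2$ | 3 | 3 | $k$ | $k$ |
| $\mathcal G_3$ | 1 | 1 | 1 | $k$ |

## 4 GENERALIZED CRITERIA

We now allow bidirected edges. Throughout this section, $\mathcal Z$ is a budget, $A$ is an ancestral set, and $T$ is the set of its sinks.

**Lemma 4.1.** *A sink $y$ and its neighbors in $M_A$ form the clique $K_A(y)$. If $Z$ disconnects two nodes in $M_A$, then so does $Z\setminus T$.*

*Proof.* A sink has no child in $A$, so it lies in $D\cup Pa(D)$ only for its own district $D$. Its neighbors are therefore pairwise adjacent. Hence a shortest path between the two nodes in $M_A-(Z\setminus T)$ would have no internal sink, and so would avoid $Z$. □

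We call $A$ *headed* if all its sinks lie in one district, i.e., if $T$ is a head in the usual sense (see, e.g., [3]). Then all sinks have the same clique $K_A(y)$, which we denote by $K_A$. Every component $U$ of $M_A-K_A$ satisfies $N(U)\subseteq K_A\setminus T$. We consider three conditions.

**(a)** For every $A$ that is not headed, some $Z\in\mathcal Z$ disconnects two sinks in $M_A$.

**(b)** For every headed $A$ and every component $U$ of $M_A-K_A$, we have $N(U)\in\mathcal Z$.

**(b⁺)** For every headed $A$ and every $u\in A\setminus K_A$, some $Z\in\mathcal Z$ disconnects $u$ from $T$ in $M_A$.

**Lemma 4.2.** *If (a) and (b) hold, the $\mathcal Z$-tests form a basis. If (a) and (b⁺) hold, they form a positive basis.*

*Proof.* Take a distribution passing the $\mathcal Z$-tests. We prove (1) by induction on $|A|$. Write $K=K_A(y)$. There is nothing to prove if $A=K$.

Suppose $A$ is not headed. By (a) and Lemma 4.1, some $Z\in\mathcal Z$ disjoint from $T$ leaves the sinks in at least two components. So it disconnects $y$ from some sink $t$. The corresponding cut and weak union give
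$$y\perp t\mid A\setminus\{y,t\}.\tag{2}$$
The set $A\setminus\{t\}$ is ancestral. Since $t\notin K$, we have $K_{A\setminus\{t\}}(y)=K$. By induction, $y\perp A\setminus(K\cup\{t\})\mid K\setminus\{y\}$. Contraction with (2) gives (1).

Suppose $A$ is headed, and let $U_1,\dots,U_r$ be the components of $M_A-K$. Under (b), each cut $(U_i,\,A\setminus(U_i\cup N(U_i))\mid N(U_i))$ is passed. Weak union and decomposition give
$$y\perp U_i\mid (K\setminus\{y\})\cup U_1\cup\dots\cup U_{i-1},\tag{3}$$
and repeated contraction gives (1). Under (b⁺) we obtain $y\perp u\mid A\setminus\{y,u\}$ for every $u\in A\setminus K$. For a positive distribution, intersection then gives (1). □

For the converse we construct counterexamples on a single ancestral set. The *extension* of a distribution on $A$ gives the remaining nodes fair bits, independent of each other and of $A$.

**Lemma 4.3.** *If $(X,Y\mid Z)$ is a test and both $X$ and $Y$ meet $A$, then $(X\cap A,Y\cap A\mid Z\cap A)$ is a test of $\mathcal G$ and of $\mathcal G_A$. Consequently, the extension of a distribution Markov to $\mathcal G_A$ is Markov to $\mathcal G$.*

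*Proof.* The set $B=An((X\cup Y\cup Z)\cap A)$ is contained in both $A$ and $An(X\cup Y\cup Z)$. Thus every path of $M_B$ from $X$ to $Y$ meets $Z$, and it does so inside $A$. Fact 2.1 gives the first claim. The second follows because an extension passes $(X,Y\mid Z)$ iff $X\cap A\perp Y\cap A\mid Z\cap A$. □

**Lemma 4.4.** *Let $Q$ be a distribution on $A$ such that*

1. *for every sink $t$, its margin on $A\setminus\{t\}$ is Markov to $\mathcal G_{A\setminus\{t\}}$, and*
2. *it passes every cut of $A$ whose conditioning set is in $\mathcal Z$.*

*Then the extension of $Q$ passes all $\mathcal Z$-tests.*

*Proof.* By Lemma 4.3 and closure under subsets, it suffices to consider a $\mathcal Z$-test $(X,Y\mid Z)$ inside $A$. If it omits a sink, assumption 1 applies. Otherwise $An(X\cup Y\cup Z)=A$. Let $X'$ be the union of the components of $M_A-Z$ that meet $X$. Then $(X',A\setminus(X'\cup Z)\mid Z)$ is a cut. It is passed by assumption 2, and it implies the given test. □

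Our first counterexamples are parity distributions, a standard tool for implication problems of conditional independence (see, e.g., [2]). We write $x_v$ for the value of node $v$.

**Lemma 4.5.** *If (a) or (b⁺) fails, some positive distribution of binary variables passes all $\mathcal Z$-tests and is not Markov.*

*Proof.* If (a) fails at $A$, let $W=T$. If (b⁺) fails at $A$ and $u$, let $W=T\cup\{u\}$. Define
$$Q(x)=2^{-|A|}\Big(1+\tfrac12(-1)^{\sum_{v\in W}x_v}\Big),\qquad x\in\{0,1\}^A.\tag{4}$$
Summing out any sink gives the uniform distribution, which is Markov.

Let $(X,Y\mid Z)$ be a cut of $A$ with $Z\in\mathcal Z$. We claim that $W$ does not meet both $X$ and $Y$. In the first case this is the failure of (a). In the second case $T$ is a clique, so otherwise $Z$ would disconnect $u$ from some sink. By Lemma 4.1, $Z\setminus T\in\mathcal Z$ would then disconnect $u$ from all of $T$, a contradiction.

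Thus $Q(x)$ depends only on $x_{X\cup Z}$ or only on $x_{Y\cup Z}$, so $Q$ passes the cut. By Lemma 4.4, its extension passes all $\mathcal Z$-tests.

In both cases $W$ contains two nodes that are nonadjacent in $M_A$. The rest of $A$ separates them, but their conditional odds ratio given the rest of $A$ is $9$ or $1/9$. So the extension is not Markov. □

For (b) we would like all nodes of $U$ to carry the same bit, as in $\mathcal G_2$. This may itself violate the Markov property, since nodes of $U$ can be marginally independent. We therefore make them agree only conditionally on a value of $N(U)$.

**Lemma 4.6.** *If (b) fails, some distribution of variables with at most three values passes all $\mathcal Z$-tests and is not Markov.*

*Proof.* Let $A$ be headed, let $U$ be a component of $M_A-K_A$, and suppose that $S=N(U)\notin\mathcal Z$.

*Step 1: a Markov distribution on $A\setminus T$.* Let $W$ be the union of the districts $D$ of $A$ for which $D\cup Pa(D)$ meets $U$. The district of the sinks is not among them, because $K_A\cap U=\emptyset$. Since each $D\cup Pa(D)$ is a clique, we have $U\subseteq W\subseteq U\cup S$.

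Place independent fair bits on the nodes of $U$ and on the bidirected edges inside $W$. The *inputs* of a node $v\in W$ are the values of its parents in $U$, the bits on its incident bidirected edges inside $W$, and its own bit if $v\in U$. Every node of $W$ has at least one input. Call $v$ *consistent* if its inputs are all 0 or all 1. Assign values in topological order:

- A node of $U$ takes its common input if it is consistent, and the value $*$ otherwise.
- A node of $W\setminus U$ takes the value 1 if it is consistent, and 0 otherwise.
- Every other node of $A\setminus T$ takes the value 1.

Each value is a function of parents, private noise and noise on incident bidirected edges. So the resulting distribution $Q_0$ is a margin of a distribution Markov to the DAG in which every bidirected edge is replaced by a latent common parent. Hence $Q_0$ is Markov to $\mathcal G_{A\setminus T}$.

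*Step 2: conditional agreement.* Let $F$ be the event that $x_s=1$ for all $s\in S$. Every node of $U$ has a child in $A$, and all its children in $A$ lie in $W$. A value $*$ therefore propagates along a directed path until it reaches a node of $W\setminus U\subseteq S$, which takes the value 0. So on $F$ all nodes of $W$ are consistent.

Nodes joined by a bidirected edge inside $W$ share an input. Thus, on $F$, all inputs of the nodes of a district $D\subseteq W$ are equal, and every node of $(D\cup Pa(D))\cap U$ has that value. These cliques cover all edges of the connected graph $M_A[U]$. Hence on $F$ all nodes of $U$ have a common value $\beta\in\{0,1\}$. Both values of $\beta$ have positive probability, as the all-zero and all-one choices of the bits show.

Let $\varphi=\beta$ on $F$ and $\varphi=0$ otherwise. For *each* $u\in U$, the bit $\varphi$ is then a function $f(x_S,x_u)$.

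*Step 3: the violation.* Given the other values, choose $x_T$ uniformly among the bit vectors of parity $\varphi$. For each $u\in U$, the joint distribution can be written as
$$Q(x)=Q_0(x_{A\setminus T})\cdot 2^{1-|T|}\cdot\mathbf 1\Big[\sum_{t\in T}x_t\equiv f(x_S,x_u)\pmod 2\Big].\tag{5}$$
Given $F$, the parity of $x_T$ equals the nonconstant bit $\beta$. So $Q$ fails the test $(U,T\mid S)$.

*Step 4: the $\mathcal Z$-tests are passed.* We verify the assumptions of Lemma 4.4. Summing out one sink leaves an extension of $Q_0$, which is Markov by Lemma 4.3.

Let $(X,Y\mid Z)$ be a cut of $A$ with $Z\in\mathcal Z$. Since $K_A$ is a clique, we may assume $K_A\cap X=\emptyset$. Then $S\cup T\subseteq Y\cup Z$. If $U\subseteq X$, no node of $S$ lies in $Y$, so $S\subseteq Z$ and $S\in\mathcal Z$, a contradiction. Hence some $u\in U$ lies in $Y\cup Z$.

With this $u$, the last factor in (5) depends only on $x_{Y\cup Z}$. Moreover, $M_{A\setminus T}$ has no edge between $X$ and $Y\setminus T$. As $Q_0$ is Markov, it is a product of a function of $x_{X\cup Z}$ and a function of $x_{Y\cup Z}$. Therefore so is $Q$, and $Q$ passes the cut. □

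Lemmas 4.2, 4.5 and 4.6 prove our main result.

**Theorem 4.7.** *The $\mathcal Z$-tests form a basis iff (a) and (b) hold. They form a positive basis iff (a) and (b⁺) hold. The first equivalence remains true for ternary variables, and the second for binary variables.*

In a DAG the headed sets are the sets $An(y)$. The other ancestral sets are the sets $An(T)$ for antichains $T$ with at least two nodes. By Lemmas 4.1 and 4.3, the conditions are then those of Section 3, which proves Theorem 3.1.

## 5 ALGORITHMS

Condition (a) concerns exponentially many antichains. In a DAG, however, the induction in Lemma 4.2 follows only one decreasing sequence of ancestral sets for each node. We choose this sequence greedily, much as in the computation of graph degeneracy [10].

```
function FINDBASIS(G, w)
  Fix a topological order and set B := ∅
  for each node y do
    A := y together with its predecessors
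    while A ≠ An(y) do
      T := the sinks of A
      Choose t ∈ T \ {y} and Z ⊆ A \ T such that Z disconnects
        t from y in M_A and w(Z) is minimum over all such choices
      C := the component of t in M_A − Z
      Add (C, A \ (C ∪ Z) | Z) to B
      A := A \ {t}
    for each component U of M_A − ({y} ∪ Pa(y)) do
      Add (U, A \ (U ∪ N(U)) | N(U)) to B
  return B
```

**Proposition 5.1.** *Given a DAG, FINDBASIS returns in polynomial time a basis with at most one test per missing edge, whose largest cost is $\operatorname{ord}(\mathcal G)$. A positive basis with largest cost $\operatorname{ord}^+(\mathcal G)$ can be found within the same bounds.*

*Proof.* The set $A$ stays ancestral with $y$ as a sink, and it has a second sink as long as $A\ne An(y)$. A choice of $(t,Z)$ exists, since $Z=Pa(y)$ is feasible.

The last loop yields the statements (3), and hence (1) for $An(y)$. Each iteration of the while loop yields (2). Applying contraction in the reverse order of the deletions gives (1) for the initial set $A$. By Fact 2.2, $B$ is a basis.

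Every set that splits $T$ disconnects $y$ from another sink. So the chosen $Z$ is a cheapest set splitting $T$, and $w(Z)\le\sigma$. The tests of the last loop cost at most $\nu$. Theorem 3.1 now gives optimality.

Charge each test to the pair $\{y,t\}$, or to a pair $\{y,u\}$ with $u\in U$. These are distinct nonadjacent pairs, which bounds the number of tests.

Each choice of $(t,Z)$ takes at most $n$ minimum vertex cut computations, so there are $O(n^3)$ in total. Each can be run on a graph of size $O(n+m)$, by replacing every clique $\{v\}\cup Pa(v)$ with a star around a new undeletable node.

For a positive basis, replace the last loop. For each $u\in An(y)\setminus(\{y\}\cup Pa(y))$, add a cheapest cut of $An(y)$ with $u$ and $y$ on opposite sides. These tests cost at most $\kappa$, and they give (1) for $An(y)$ by intersection. □

With latent confounders the criteria remain valid, but evaluating them is hard.

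**Proposition 5.2.** *Given a MAG with unit costs and an integer $c$, deciding whether $\operatorname{ord}(\mathcal G)\le c$ is coNP-complete. The same holds for $\operatorname{ord}^+$. Both problems remain hard if every nonadjacent pair has a separator of size at most one.*

*Proof.* An ancestral set violating a condition of Theorem 4.7 is a certificate that can be checked with minimum cuts. So both problems are in coNP.

We reduce from the NP-complete maximum cut problem [1]. Given an undirected graph $\Gamma$, create nodes $a_i,b_i$ for each vertex $i$. Add the edges $a_i\leftrightarrow b_i$ and, for $i\ne j$, the edges $a_i\leftrightarrow a_j$ and $b_i\leftrightarrow b_j$. For each ordered pair $(i,j)$ of adjacent vertices, add a fork $a_i\leftarrow r_{ij}\to b_j$.

Bidirected edges join only childless nodes, so the graph is ancestral. For $i\ne j$, the nodes $a_i,b_j$ are separated by $\{r_{ij}\}$ if this node exists. All remaining nonadjacent pairs are separated by $\emptyset$. Thus the graph is a MAG with the stated property.

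Consider an ancestral set $A$. If some $r_{ij}$ is a sink of $A$, it is isolated in $M_A$. Then either $A=\{r_{ij}\}$, which imposes no condition, or (a) holds at $A$ with $Z=\emptyset$.

Otherwise $A=T\cup Pa(T)$ with $T=\{a_i:i\in I\}\cup\{b_j:j\in J\}$. If $A$ is headed, then $K_A=A$ and there is no condition. The set $A$ fails to be headed exactly when $I$ and $J$ are nonempty and disjoint. In that case $M_A$ is the union of two cliques that intersect in the nodes $r_{ij}$ with $i\in I$ and $j\in J$. The smallest set disconnecting two sinks is this intersection, whose size is the number of edges of $\Gamma$ between $I$ and $J$.

By Theorem 4.7, both orders equal the size of a maximum cut of $\Gamma$. □

## 6 APPLICATIONS

In this section $\mathcal G$ is a DAG.

### 6.1 Unavoidable conditioning sets

Call a nonempty set $S$ *unavoidable* if every basis has a test whose conditioning set contains $S$.

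**Corollary 6.1.** *A nonempty set is unavoidable iff it is contained in a nearest minimal separator, or in $Pa(x)\cap Pa(y)$ for two nodes neither of which is an ancestor of the other.*

*Proof.* The set $S$ is unavoidable iff the budget $\{Z:S\not\subseteq Z\}$ violates (a) or (b). Failure of (b) is the first alternative.

Suppose (a) fails at a set with sinks $T$. For each $t\in T$, the set $Pa(t)$ disconnects $t$ from the other sinks, so $S\subseteq Pa(t)$. This gives the second alternative. Conversely, if the second alternative holds, every separator of $x$ and $y$ contains $S$, and (a) fails at $An(\{x,y\})$. □

So the maximal unavoidable sets can be read off from the parent sets and $O(n^2)$ calls to FINDMINSEP.

### 6.2 Approximate independence

Data can only support the claim that a dependence is small. For a distribution $P$ of finite-valued variables, let $\Delta(P)$ be the minimum of $\mathrm{KL}(P\|Q)$ over all Markov distributions $Q$. For a test $\tau=(X,Y\mid Z)$, let $I_\tau$ be the conditional mutual information $I(X;Y\mid Z)$ under $P$. The first inequality below holds for any set of tests (cf. Kenig [6]). The second shows that the optimal basis controls the fit of the whole model.

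**Proposition 6.2.** *The output $B$ of FINDBASIS satisfies*
$$\max_{\tau\in B}I_\tau\ \le\ \Delta(P)\ \le\ \sum_{\tau\in B}I_\tau .$$
*This holds for any feasible choices of $(t,Z)$ in the while loop.*

*Proof.* The quantity $I_\tau$ is the least divergence of the margin of $P$ on $X\cup Y\cup Z$ from a distribution passing $\tau$. Marginalization does not increase divergence, so $I_\tau\le\Delta(P)$.

The minimum defining $\Delta(P)$ is attained at $\prod_yP(x_y\mid x_{Pa(y)})$. Writing $Pre(y)$ for the predecessors of $y$, we get
$$\Delta(P)=\sum_y I\big(y;\,Pre(y)\setminus Pa(y)\mid Pa(y)\big).$$
Expand each summand by the chain rule, first over the components $U_i$ and then over the deleted sinks in reverse order. The resulting terms are the conditional mutual informations of the statements (3) and (2), one for each test in $B$. Each statement arises from its test by weak union and decomposition, and neither operation increases conditional mutual information. □

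In contrast, any further saving that positivity allows is unstable.

**Corollary 6.3.** *For a budget $\mathcal Z$, the following are equivalent.*

1. *The $\mathcal Z$-tests form a basis.*
2. *Every finite-valued $P$ satisfies $\Delta(P)\le\binom n2\max_\tau I_\tau$, where $\tau$ ranges over the $\mathcal Z$-tests.*
3. *Along every sequence of positive distributions of ternary variables with $I_\tau\to0$ for all $\mathcal Z$-tests, we have $\Delta\to0$.*

*Proof.* Under statement 1, Theorem 4.7 lets us run FINDBASIS with all conditioning sets in $\mathcal Z$. Proposition 6.2 then gives statement 2, which implies statement 3.

If statement 1 fails, Theorem 4.7 provides a ternary $P$ that passes all $\mathcal Z$-tests and fails some test $\tau_0$. Mix $P$ with the uniform distribution, and let the weight of the latter tend to 0. By continuity, $I_\tau\to0$ for all $\mathcal Z$-tests, while $\Delta\ge I_{\tau_0}$ stays bounded away from 0. □

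### 6.3 Mixed discrete and continuous data

Independence given discrete variables can be tested at an exact level by permuting observations within strata. Given a continuous variable, no valid test has nontrivial power without further assumptions [14]. It is therefore useful to know when a basis can condition only on a given set $R$, such as the discrete variables.

**Corollary 6.4.** *There is a basis conditioning only on subsets of $R$ iff every nonadjacent pair has a separator contained in $R$.*

*Proof.* Apply Theorem 4.7 to the budget of all subsets of $R$. For necessity, use (a) or (b) at $An(\{x,y\})$.

For sufficiency, let $y$ be a sink of an ancestral set $A$, and let $K=\{y\}\cup Pa(y)$. No node of $A\setminus K$ is adjacent to $y$ in $\mathcal G$. Suppose $s\in Pa(y)$ has a neighbor $u\notin K$ in $M_A$. We claim that $s\in R$.

If $s$ and $u$ are adjacent in $\mathcal G$ or have a common child in $Pa(y)$, then $u-s-y$ is a path in $M_{An(\{u,y\})}$. So $s$ lies in every separator of $u$ and $y$. Otherwise $s$ and $u$ have a common child $c\in A\setminus K$, and $s$ lies in every separator of $c$ and $y$. In both cases $s\in R$.

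Thus $N(U)\subseteq R$ for every component $U$ of $M_A-K$, which gives (b). Taking a component that contains another sink gives (a). □

Pairwise separators therefore determine *which* variables must be available for conditioning. The examples of Section 3 show that they can greatly underestimate *how many* are needed at once.

## 7 CONCLUSIONS AND DISCUSSION

We have characterized the conditioning sets needed to test the Markov property of a causal graph, and constructed optimal bases for DAGs. The separators found in linear time in [16] between nodes and their ancestors are needed by every basis.

Our objective concerns the conditioning sets, not the sample size. The two sides of a test may be large, and in general they must be. If $M_V$ is not complete, distribution (4) with $W=A=V$ is not Markov but passes every test that omits a variable.

The three values in Theorem 4.7 cannot be reduced to two. Consider the DAG with $a\to u\leftarrow b$, $a\to p_1$, $b\to p_2$, $u\to p_3$ and $p_i\to y$ for all $i$. The set $S=\{p_1,p_2,p_3\}$ is unavoidable. Suppose, however, that a binary distribution passes all tests whose conditioning set does not contain $S$. Its margin without $y$ is then Markov. For fixed $x_S$, the cuts with one side $\{b,u\}$, $\{a,u\}$ or $\{a,b\}$ show that the law of $y$ given all other variables is a function of $a$ alone, of $b$ alone, and of $u$ alone. If one of these variables is constant given $x_S$, so is that law. Otherwise the factorization of the margin shows that all four values of $(a,b)$ are possible given $x_S$, and the law is again constant. So the distribution is Markov.

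The exact criterion for binary variables without positivity remains open. We have also not treated selection bias, or the least number of tests in a basis of optimal order.
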